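# Asynchronous Newton Tracking in Nearly Optimal Time for Strongly Convex Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of a strongly convex average of $n$ functions with Lipschitz Hessians over a strongly connected directed graph with bounded but unknown delays. Pan and Liu gave a local linear rate for asynchronous Newton tracking in this setting. We present a tracking method that uses a designated root and a spanning in-tree, converges from every starting point in every dimension, and is eventually R-quadratic. Its transient is proportional to $Q^{2/7}$, where $Q$ is the second-order condition number. This term is multiplied by a weak $7/2$-power mean of the nodes' response times instead of their maximum, at the price of a factor $2^{O(\sqrt{\log n})}+O(\log\log Q)$. We also prove a lower bound for deterministic algorithms in high dimension. It shows that on every network, with a suitable root and tree, the method's worst-case time is optimal up to a factor $2^{O(\sqrt{\log n})}\log\log Q$.**

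## I. INTRODUCTION

The $n$ nodes of a directed network each hold a private function $f_i:\mathbb R^d\to\mathbb R$, and all of them must find

$$x^*=\arg\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Fitting a model to data stored on many machines is the typical example. In a synchronous method, every iteration lasts as long as the slowest node needs. A fully asynchronous method lets each node work at its own pace with whatever messages it has. We ask how much time this can save when Hessians are available.

Suppose that $F$ is $\mu$-strongly convex and that each $\nabla^2f_i$ is $L_2$-Lipschitz. For a starting point $x^0$, put

$$R=\|x^0-x^*\|,\qquad Q=\max\{1,L_2R/\mu\}.$$

**Asynchronous and second-order methods.** The gradient methods ASY-SONATA [2] and APPG [3] converge linearly on directed graphs with bounded delays. Pan and Liu [1] added Hessian tracking to both. Their Theorem 3.2 gives an R-linear rate for small stepsizes. It assumes that the Hessian estimates stay near the Hessian at $x^*$, and its proof is written for $d=1$. They leave global convergence open. Among other asynchronous Newton methods, [4] is locally exponentially stable, and [5] treats a penalized problem under random activation.

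More is known for synchronous networks. The method of [6] is globally linear with a faster local phase, and that of [7] is eventually quadratic by flooding. The accelerated method of [8] needs about $Q^{1/3}$ consensus phases, up to logarithms. On one machine the optimal number of steps is of order $Q^{2/7}+\log\log(1/\varepsilon)$ [9]–[12]. Running an optimal method at one node and waiting for all nodes at each step therefore takes time

$$O\big(W_1\,(Q^{2/7}+\log\log(1/\varepsilon))\big),\tag{2}$$

where $W_1$ is the largest response time. This is the best earlier guarantee we know for (1) under these assumptions.

The closest idea for avoiding slow nodes is tensor sliding [13], which separates the oracle costs of the terms of a sum. There the splitting is fixed in advance and there is no network. Unequal speeds have been studied for first-order methods in [14]–[16]. The randomized second-order methods of [17], [18] reduce the number of component evaluations and do not model delays.

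### A. Major Contribution

Let $W_m$ be the time within which all but $m-1$ nodes respond to a query. The slow nodes may differ from one query to the next. Define

$$\overline W=\max_{1\le m\le n}\,(m/n)^{2/7}\,W_m,\tag{3}$$

which lies between $n^{-2/7}W_1$ and $W_1$.

- We give a Newton tracking method that converges globally in every dimension and is eventually R-quadratic (Theorem 3.1). It needs a root that knows $n,\mu,L_2$, and an in-tree. It does not use the delays or $R$, and the $f_i$ need not be convex.
- In (2), the term $W_1Q^{2/7}$ is replaced by $\big(2^{O(\sqrt{\log n})}+O(\log\log Q)\big)\overline WQ^{2/7}+O(W_1\log 2Q)$. On some networks this beats every deterministic synchronous method by a factor $n^{2/7-o(1)}$.
- We prove a lower bound for deterministic algorithms in high dimension that holds on every directed network (Theorem 4.1). For a suitable root and tree, it matches our time up to a factor $2^{O(\sqrt{\log n})}\log\log Q$ (Corollary 4.3).

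These results concern a new method. We make no claim about Algorithms 2 and 3 of [1], which need no root.

### B. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $B(c,r)$ a closed ball, and $\Pi_X$ the projection onto $X$. The $m$-th largest of $\tau_1,\dots,\tau_n$ is $\tau_{[m]}$. All constants hidden in $O(\cdot)$ are absolute.

### C. Organization

Section II describes the model and the method. Section III proves the convergence theorem. Section IV proves the lower bound and compares the method with synchronous ones. Section V lists what remains open.

## II. PROBLEM SETTING AND ALGORITHM DEVELOPMENT

### A. Problem Setting

Node $i$ can send to node $j$ when $(i,j)$ is an edge of $\mathcal G=(\mathcal V,\mathcal E)$. Each node runs a sequence of non-overlapping *activations* of positive length, finitely many in any bounded interval. In an activation it reads the messages delivered so far, evaluates $f_i,\nabla f_i,\nabla^2f_i$ at no more than one point, and computes. When the activation ends, it updates its estimate $x_i(t)$ and broadcasts. The activation and delivery times form the *schedule*.

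*Assumption 2.1:* $\mathcal G$ is strongly connected.

*Assumption 2.2:* $\nabla^2F(x)\succeq\mu I$ for all $x$, with $\mu>0$.

*Assumption 2.3:* Each $f_i$ is twice differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L_2\|x-y\|$ for all $x,y$, with $L_2>0$.

*Assumption 2.4:* A message on $(i,j)$ is delivered within time $D_{ij}<\infty$. Each activation of $i$ ends within time $h_i<\infty$ of the end of the previous one, or of time $0$ if it is the first.

These are the assumptions of [1] without the Lipschitz condition on gradients. The bound on activation gaps is explicit in [2], on which the proof in [1] relies.

Give a step from $u$ to $v$ the length $D_{uv}+h_v$. A step may follow an edge or stay at a node, with $D_{uu}=0$. Let $\Delta(i,j)$ be the least length of a walk from $i$ to $j$ with at least one step. Then $\Delta(i,i)=h_i$, and $\Delta$ satisfies the triangle inequality.

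### B. Tracking Taylor Models with a Freshness Count

Fix a root $o$ and a spanning tree of $\mathcal G$ directed toward $o$. Each node knows its children. The root issues numbered *queries*, which spread by broadcast, and sums of Taylor models travel back along the tree. Sums of models expanded at different points also appear in [4], [19]. We add a count of how many models belong to the newest query.

---

**Algorithm 1** Tracking on node $i$

**Initialize:** $k_i=0$. Missing reports count as zero.

**In each activation:**

1. Among the stored and received pairs (index, point), keep the pair $(k_i,x_i)$ with the largest index. For each child $j$, keep the most recently sent report $(k_j,\nu_j,H_j,b_j)$ received so far.
2. If $k_i\ge1$, set, with sums over the children,
$$H_i=\nabla^2f_i(x_i)+\sum_jH_j,\quad b_i=\nabla f_i(x_i)-\nabla^2f_i(x_i)x_i+\sum_jb_j,\quad \nu_i=1+\sum_{j:\,k_j=k_i}\nu_j.$$
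3. If $i=o$, resume Algorithm 2 if its pending wait is over.
4. Broadcast $(k_i,x_i,\nu_i,H_i,b_i)$ with the sender's label and a local sequence number.

---

As in [1], a message holds one Hessian and $O(d)$ further numbers. Once every node has reported, the root holds the affine map

$$G(x):=\frac{H_ox+b_o}{n}=\frac1n\sum_{i=1}^n\big[\nabla f_i(z_i)+\nabla^2f_i(z_i)(x-z_i)\big],$$

where each $z_i$ is a past query. The index of $z_i$ never decreases with time, and $\nu_o$ counts the nodes whose $z_i$ has the current index. We call the other nodes *missing*. Assumption 2.3 gives

$$\|G(x)-\nabla F(x)\|\le\frac{L_2}{2}\sigma^2(x),\qquad \sigma^2(x):=\frac1n\sum_{i=1}^n\|x-z_i\|^2.\tag{4}$$

The root uses the instruction $\mathrm{Post}(c,p)$. It increases $k_o$ by one, sets $x_o=c$, and suspends Algorithm 2 until a later activation in which $\nu_o\ge(1-p)n$. Algorithm 1 keeps running on all nodes meanwhile. Proceeding without the slowest replies is the backup-worker idea of [20].

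Consider a broadcast of the root at time $t$. The *response time* of $i$ is the time from $t$ until the end of the first root activation reached by a chain of activations and messages that starts with this broadcast, passes through an activation of $i$, and then follows the tree. Let $W_m$ be the supremum over $t$ of the $m$-th largest response time. It depends only on the schedule and the tree, and it is finite by Assumption 2.4. By definition,

$$\mathrm{Post}(c,p)\ \text{ lasts at most }\ W_{\lfloor pn\rfloor+1}.\tag{5}$$

A message sent on $(u,v)$ is read in an activation that ends within $D_{uv}+2h_v$. Put $\tau_i=\Delta(o,i)+\Delta(i,o)$. For a shortest-path tree we therefore have

$$W_m\le2\tau_{[m]},\qquad \overline W\le2\Big(\frac1n\sum_i\tau_i^{7/2}\Big)^{2/7}.\tag{6}$$

### C. Implementation at the Root

The root searches in nested balls. A node that misses the queries in a small ball has usually answered one in a slightly larger ball, so its model remains useful. Deeper levels issue more queries and tolerate more missing nodes.

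A *task* is a tuple $S=(\Phi,X,c,r,\lambda)$ with the following properties:

- $\Phi=F+\psi$, where $\psi$ is a convex quadratic known to the root, and $\nabla^2\Phi\succeq\lambda I$.
- $X$ is a finite intersection of balls, and $c\in X\subseteq B(c,r)$.

Its solution is $x_S=\arg\min_X\Phi$ and its *ratio* is $\kappa=L_2r/\lambda$. Set

$$K=\big\lceil\sqrt{\log_2 2n}\,\big\rceil,\qquad \kappa_\ell=2^{K\ell-2}\ \ (0\le\ell\le K),\qquad p_\ell=2^{-(K+13)\ell-2}\ \ (1\le \ell\le K),$$

and $p_{K+1}=0$. Thus $\kappa_0=1/4$ and $\kappa_K\ge n/2$. The *level* of a task is the least $\ell$ with $\kappa\le\kappa_\ell$, or $K+1$ if there is none.

---

**Algorithm 2** Program of the root, started at time $0$

**Contract**$(S,p)$, for $S=(\Phi,X,c,r,\lambda)$ of level $\ell$:

1. $\mathrm{Post}(c,p)$.
2. If $\ell=0$, return a minimizer over $X$ of $\frac1n\big(\frac12x^\top H_ox+b_o^\top x\big)+\psi(x)$.
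3. Otherwise set $N=\lceil11(\kappa/\kappa_{\ell-1})^{2/7}\rceil$, $\eta=1/(10\sqrt N)$ and $w_0=v_0=c$.
4. For $s=1,\dots,N$, put
$$\theta_s=\frac3{s+2},\quad A_s=\frac{128\,s(s+1)(s+2)}{\lambda N(N+1)(N+2)},\quad\Lambda_s=\frac1{A_s\theta_s^2},\quad r_s=\frac{\theta_sr}{\sqrt N},$$
and do the following.
   - Set $y_s=(1-\theta_s)w_{s-1}+\theta_sv_{s-1}$, $\ \Psi_s=\Phi+\frac{\Lambda_s}2\|\cdot-y_s\|^2$ and $w=\Pi_X(y_s)$.
   - Repeat $w'\leftarrow w$, $\ w\leftarrow\mathrm{Refine}(\Psi_s,X\cap B(w',r_s),w',r_s,\Lambda_s,p_\ell,\eta r_s)$ until $\|w-w'\|<(1-\eta)r_s$.
   - Set $w_s=w$ and $v_s=v_{s-1}+(w_s-y_s)/\theta_s$.
5. Return $w_N$.

**Refine**$(\Phi,X,c,r,\lambda,p,\bar r)$: while $r>\bar r$, do steps 1 and 2. Then return $c$.

1. $c\leftarrow\mathrm{Contract}\big((\Phi,X\cap B(c,r),c,r,\lambda),p\big)$.
2. With $\kappa=L_2r/\lambda$, set $r\leftarrow\kappa r/2$ if $p=0$ and $\kappa\le1/4$. Otherwise set $r\leftarrow r/4$.

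**Main:**

1. For $r=4^j\mu/L_2$, $j=0,1,\dots$, compute $c=\mathrm{Contract}\big((F,B(x^0,r),x^0,r,\mu),0\big)$. Stop when $\|c-x^0\|\le r/2$.
2. Run $\mathrm{Refine}(F,\mathbb R^d,c,r/4,\mu,0,0)$.

---

The root's own subproblems are projections and quadratic programs over $O(K)$ balls. We assume that it solves them exactly within its activations.

Step 4 is the accelerated proximal point method [21], in the contracting form of [22]. Bounding the inner work through the sum of squared step lengths follows [9], [11]. Minimization over small balls is the primitive of [23], [24], and nested accelerated loops appear in [13], [25]. What is new is the assignment of a missing fraction $p_\ell$ to each level, together with the resulting time bound.

## III. CONVERGENCE ANALYSIS

*Theorem 3.1:* Let Assumptions 2.1–2.4 hold. For every dimension, starting point, root, in-tree and schedule, Algorithms 1 and 2 satisfy

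$$\max_i\|x_i(t)-x^*\|\le\frac{\mu}{L_2}\,2^{-2^{(t-T)/W_1}}\qquad\text{for all }t\ge T,\tag{7}$$

where, for an absolute constant $C$,

$$T=\Big(2^{C\sqrt{\log_22n}}+C\log_2\log_2(4Q)\Big)\overline W\,Q^{2/7}+C\,W_1\log_2(2Q).\tag{8}$$

*Remark 3.2:* Accuracy $\varepsilon$ is reached by time $T+W_1\log_2\log_2\max\{2,\mu/(L_2\varepsilon)\}$. If time is the global iteration counter $k$ of [1], then (7) gives an error $O(\lambda^k)$ for every $\lambda\in(0,1)$, with no local assumption.

*Proof:* Step I bounds the error caused by stale models. Step II shows that Contract divides the radius by four. Step III adds up the waits.

### A. Step I: The Tracking Error

Every call of Contract returns a point of its set $X$, and every query posted during the call lies in $X$. Consider a call of level $\ell\ge1$. Each call $(\Phi',X',c',r',\lambda')$ that it makes through Refine satisfies

$$X'\subseteq X,\qquad\kappa'\le\kappa_{\ell-1},\qquad\lambda'r'\ge2^{-12}\lambda r.\tag{9}$$

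To see this, note that $\lambda'=\Lambda_s$ and $\eta r_s<r'\le r_s$ for some $s$. Also $A_s\theta_s^3\le3456/(\lambda N^3)$ and $A_s\theta_s\le384/(\lambda N)$. Since $11^{7/2}>3456$,

$$\kappa'\le\frac{L_2rA_s\theta_s^3}{\sqrt N}\le\frac{3456\,\kappa}{N^{7/2}}\le\kappa_{\ell-1},\qquad\lambda'r'\ge\frac{r}{10NA_s\theta_s}\ge\frac{\lambda r}{3840}.$$

In particular, levels strictly decrease along nested calls.

*Proposition 3.3:* Every call of level $0$ returns a point $\hat x$ with $\|\hat x-x_S\|\le r/4$. If $p=0$, then $\|\hat x-x_S\|\le\kappa r/2$.

*Proof:* Let $S^0,S^1,\dots,S^J=S$ be the nested calls that are active when $\hat x$ is computed, and let $k^0<\dots<k^J$ be the indices of their opening queries. Main uses $p=0$, so every $z_i$ has index at least $k^0$. Assign node $i$ to the largest $a$ such that $z_i$ has index at least $k^a$. Fix $x\in X$.

Nodes assigned to $J$ have $z_i=c$. They contribute at most $L_2r^2=\kappa\lambda r\le\lambda r/4$ to $L_2\sigma^2(x)$.

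Now let $a<J$, and let $S^a$ have level $\ell$, radius $\tilde r$ and modulus $\tilde\lambda$. A node assigned to $a$ was missing when the opening wait of $S^{a+1}$ ended, because indices never decrease. There are at most $p_\ell n$ such nodes, and none if $\ell=K+1$. For each of them, $z_i$ and $x$ both lie in the set of $S^a$, so $\|x-z_i\|\le2\tilde r$.

For $\ell\le K$, the call $S$ is at most $\ell$ generations below $S^a$, so (9) gives $\tilde\lambda\tilde r\le2^{12\ell}\lambda r$. These nodes therefore contribute at most

$$4p_\ell L_2\tilde r^2\le4p_\ell\kappa_\ell2^{12\ell}\lambda r=2^{-\ell-2}\lambda r.$$

The levels are distinct and positive, so summing gives

$$L_2\sigma^2(x)\le\lambda r/2\qquad(x\in X).\tag{10}$$

The first-order conditions for $\hat x$ and $x_S$ are

$$\langle G(\hat x)+\nabla\psi(\hat x),\hat x-x_S\rangle\le0,\qquad\langle\nabla\Phi(x_S),\hat x-x_S\rangle\ge0.$$

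With strong convexity and (4), they yield

$$\lambda\|\hat x-x_S\|^2\le\langle\nabla F(\hat x)-G(\hat x),\hat x-x_S\rangle\le\tfrac{L_2}2\sigma^2(\hat x)\,\|\hat x-x_S\|.$$

The first claim follows from (10). If $p=0$, every $z_i$ equals $c$, so $\sigma(\hat x)\le r$ and the second claim follows. ∎

By (10), $\|H_o/n-\nabla^2F(c)\|\le L_2\sigma(c)\le\lambda\sqrt{\kappa/2}<\lambda$. The level-$0$ subproblem is thus strongly convex, even when the $f_i$ are not convex.

### B. Step II: Contraction at Every Level

*Proposition 3.4:* Every call of Contract terminates and returns a point within $r/4$ of $x_S$. A call of positive level invokes Refine at most $6N$ times.

*Proof:* We use induction on the level, starting from Proposition 3.3. By the induction hypothesis and Proposition 3.3, Refine preserves the invariant $\|c-\arg\min_X\Phi\|\le r$ for its own arguments. So each pass of the repeat loop returns a point of $X$ within $\eta r_s$ of

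$$w^+:=\arg\min\{\Psi_s(x):x\in X\cap B(w',r_s)\}.$$

Let $w_s^*=\arg\min_X\Psi_s$. We show by induction on $s$ that

$$\|w_s-w_s^*\|\le\eta r_s.\tag{11}$$

*The potential.* Put $w_0^*=v_0^*=c$ and $A_0=0$, and define

$$v_s^*=\frac{w_s^*-(1-\theta_s)w_{s-1}^*}{\theta_s},\qquad e_s=\frac{w_s-w_s^*}{\theta_s},\qquad\beta_s=\frac{s-1}{s+1}\qquad(s\ge1),$$

with $e_0=e_{-1}=0$ and $\beta_0=0$. Since $v_s=(w_s-(1-\theta_s)w_{s-1})/\theta_s$ and $\beta_s=(1-\theta_s)\theta_{s-1}/\theta_s$, we have $v_s=v_s^*+e_s-\beta_se_{s-1}$. It follows that

$$y_s=(1-\theta_s)w_{s-1}^*+\theta_s(v_{s-1}^*+\xi_s),\qquad\xi_s=(1+\beta_s)e_{s-1}-\beta_{s-1}e_{s-2}.$$

By (11) for earlier indices, $\|\xi_s\|\le3r/(10N)$.

Take $x=(1-\theta_s)w_{s-1}^*+\theta_sx_S\in X$. Then

$$x-w_s^*=\theta_s(x_S-v_s^*),\qquad x-y_s=\theta_s(x_S-v_{s-1}^*-\xi_s).$$

Multiply the inequality $\Psi_s(w_s^*)+\frac{\Lambda_s}2\|x-w_s^*\|^2\le\Psi_s(x)$ by $2A_s$. Use the convexity of $\Phi$ and the identities $A_s\Lambda_s\theta_s^2=1$ and $(1-\theta_s)A_s=A_{s-1}$. For the potential

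$$E_s=2A_s\big(\Phi(w_s^*)-\Phi(x_S)\big)+\|v_s^*-x_S\|^2+\sum_{j=1}^s\frac{\|w_j^*-y_j\|^2}{\theta_j^2}$$

this gives

$$E_s\le E_{s-1}+2\|v_{s-1}^*-x_S\|\,\|\xi_s\|+\|\xi_s\|^2\le\big(\sqrt{E_{s-1}}+\|\xi_s\|\big)^2.$$

As $E_0\le r^2$, we obtain

$$E_s\le(1.3\,r)^2<2r^2,\qquad\text{and hence}\qquad\|w_s^*-y_s\|\le\sqrt{2N}\,r_s.\tag{12}$$

Only the errors of earlier iterations were used here.

*The repeat loop.* Let $\rho=\|w'-w_s^*\|$. In the first pass $\rho\le\|y_s-w_s^*\|$, because projection is nonexpansive.

Suppose that $r_s<\rho\le\sqrt{2N}r_s$. Then $w^+\ne w_s^*$, so $w^+$ lies on the boundary of the ball. Moreover $\langle w'-w^+,w_s^*-w^+\rangle\le0$, since otherwise a short move from $w^+$ toward $w_s^*$ would stay feasible and decrease $\Psi_s$. Therefore $\|w^+-w_s^*\|^2\le\rho^2-r_s^2$. This is the inequality of [24, Theorem 8.1]. Allowing for the error $\eta r_s$,

$$\|w-w_s^*\|^2\le\rho^2-r_s^2+2\eta r_s\rho+\eta^2r_s^2\le\rho^2-r_s^2/2.$$

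So at most $2\|w_s^*-y_s\|^2/r_s^2$ passes have $\rho>r_s$.

Once $\rho\le r_s$, we have $w^+=w_s^*$. If the loop continues, the next pass moves by at most $2\eta r_s<(1-\eta)r_s$ and stops it. Whenever the loop stops, $\|w^+-w'\|<r_s$, which forces $w^+=w_s^*$. This proves (11).

*Conclusion.* By (12), the total number of passes is at most

$$2N+\frac{2N}{r^2}\sum_{s=1}^N\frac{\|w_s^*-y_s\|^2}{\theta_s^2}\le6N.$$

Since $A_N=128/\lambda$, strong convexity and (12) give $\|w_N^*-x_S\|\le r/8$. By (11), $\|w_N-w_N^*\|\le r/10$. Thus $\|w_N-x_S\|<r/4$. ∎

### C. Step III: The Elapsed Time

The root's computations take place inside its activations, so the elapsed time is the sum of the waits. Let $\omega_\ell$ be the bound (5) for $p=p_\ell$. By (3), $\omega_\ell\le\overline Wp_\ell^{-2/7}$ for $\ell\le K$, and $\omega_{K+1}\le\overline Wn^{2/7}$. We have $p_\ell\kappa_{\ell-1}=2^{-13\ell-K-4}\ge2^{-18K}$ for $\ell\le K$, and $\kappa_K\ge n/2$. Hence

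$$\omega_\ell\,\kappa_{\ell-1}^{-2/7}\le2^{6K}\overline W\quad(\ell\le K),\qquad\omega_{K+1}\,\kappa_K^{-2/7}\le2\overline W.\tag{13}$$

Consider a call of level $\ell\ge1$ and ratio $\kappa$. Then $N\le12(\kappa/\kappa_{\ell-1})^{2/7}$. Each Refine inside it makes calls whose ratios are at most $\kappa_{\ell-1}4^{-j}$, $j=0,1,\dots$. Let $J_\ell$ bound the number of these calls.

- For $\ell\le K$, we have $N\le12\cdot2^{2K/7}$, so $J_\ell\le1+\log_4(10\sqrt N)=O(K)$.
- For $\ell=K+1$, we have $p=0$. After $O(K^2)$ calls the ratio is at most $1/4$, and from then on each call replaces it by half its square. So $J_{K+1}=O\big(K^2+\log\log(16+\kappa)\big)$.

Define the *cost* of a call as its duration without its opening wait. Suppose that every call of level below $\ell$ costs at most $a_{\ell-1}$ times the $2/7$-th power of its ratio. We may take $a_0=0$. By Proposition 3.4 and $\sum_j4^{-2j/7}<3.1$, a call of level $\ell$ costs at most

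$$6N\big(J_\ell\,\omega_\ell+3.1\,a_{\ell-1}\kappa_{\ell-1}^{2/7}\big)\le\big(256\,a_{\ell-1}+72J_\ell\,\omega_\ell\,\kappa_{\ell-1}^{-2/7}\big)\kappa^{2/7}.$$

With (13), this recursion gives $a_K=2^{O(K)}\overline W$. One more application shows that every call costs at most

$$\big(2^{O(K)}+O(\log\log(16+\kappa))\big)\overline W\kappa^{2/7}.\tag{14}$$

We now turn to Main. Its first loop stops at the latest when $r\ge4R$, because then $x_S=x^*$ and $\|c-x^0\|\le R+r/4\le r/2$. All its ratios are therefore at most $16Q$. When it stops, $\|x_S-x^0\|\le3r/4$. So $x_S$ is interior and equals $x^*$, and $\|c-x^*\|\le r/4$.

The final Refine divides the ratio by four until it equals $1/4$. Up to that point Main has made $O(\log2Q)$ calls, each with an opening wait of at most $W_1$, and their ratios form two geometric sequences. Summing (14), we find that this point is reached by time $T-W_1$ if $C$ is large enough.

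Number the remaining calls $j=0,1,\dots$. Each has level $0$ and $p=0$, and lasts at most $W_1$. The ratio of call $j$ is at most $4^{-2^j}$, so its query is within $(\mu/L_2)4^{-2^j}$ of $x^*$. From time $T+jW_1$ on, every node holds this query or a later one. Taking $j=\lfloor(t-T)/W_1\rfloor$ proves (7). ∎

## IV. LOWER BOUND AND COMPARISON

Fix $\mathcal G$, the bounds $h_i,D_{ij}$, and numbers $\mu,L_2,R$ with $Q=L_2R/\mu\ge1$. We allow every deterministic algorithm in the model of Section II-A whose estimates start at $x^0=0$. It may know all these data and the schedule, and it may use unlimited memory and messages.

Let $T^*(\varepsilon)$ be the infimum of the times $t$ at which some algorithm guarantees $\max_i\|x_i(t)-x^*\|\le\varepsilon$. The guarantee must cover every dimension and every instance and schedule that satisfy Assumptions 2.2–2.4 with $\|x^*\|\le R$. The network enters through the separations

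$$\delta_k=\max_{|A|,|B|\ge k}\ \min_{i\in A,\,j\in B}\Delta(i,j),\qquad1\le k\le n,$$

where the node sets $A$ and $B$ may overlap. They are nonincreasing in $k$, and $\delta_1=\max_{i,j}\Delta(i,j)$.

### A. A Lower Bound on Every Network

*Theorem 4.1:* For $0<\varepsilon\le R/3$:

1. $T^*(\varepsilon)\ge\delta_1$.
2. $T^*(\varepsilon)\ge\delta_k\big\lfloor\frac14(kQ/6n)^{2/7}\big\rfloor$ for every $k$.
3. $T^*(\varepsilon)\ge s\,\delta_1$ for every integer $s\ge1$ with $\varepsilon<(\mu/L_2)(96n)^{-4^s}$.

We adapt the cubic chain of [10] and split it between two node sets, as [26] does for first-order methods.

*Proof:* Use the schedule in which activations of $i$ run back to back and last exactly $h_i$, and every delay equals $D_{ij}$. If an activation of $i$ influences a later activation of $j$, their ends are at least $\Delta(i,j)$ apart.

For part 1, choose $i,j$ with $\Delta(i,j)=\delta_1$. Give every node the function $\frac\mu2\|x\|^2$, and add $\pm n\mu R\langle u,x\rangle$ at node $i$, where $u$ is a unit vector. The two solutions are $2R$ apart, and $x_j(t)$ does not depend on the sign when $t<\delta_1$.

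*The instance.* Let $A,B$ attain $\delta_k$, and put $a=kL_2/(12n)$. Take $c_1>\dots>c_N>0$ such that

$$a_j:=\frac{\mu\sum_{l>j}c_l}{(c_j-c_{j+1})^2}\le a\qquad(1\le j<N).\tag{15}$$

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=2\min\{|y|,c_1\}$. For orthonormal vectors $u_1,\dots,u_N$, *link* $j$ is the function $g_j(x)=a_j\varphi(\langle u_j-u_{j+1},x\rangle)$. Nodes of $A$ hold the odd links and nodes of $B$ hold the even links:

$$f_i(x)=\frac\mu2\|x\|^2-\mu\Big(\sum_lc_l\Big)\langle u_1,x\rangle+\frac{n\,\mathbf 1_{i\in A}}{|A|}\sum_{j\text{ odd}}g_j(x)+\frac{n\,\mathbf 1_{i\in B}}{|B|}\sum_{j\text{ even}}g_j(x).$$

Each $f_i$ is $\mu$-strongly convex. Links of equal parity act along orthogonal directions of length $\sqrt2$. Hence $\nabla^2f_i$ is Lipschitz with constant at most $8\sqrt2\,an/k\le L_2$.

We have $a_j\varphi'(c_j-c_{j+1})=\mu\sum_{l>j}c_l$, so $\nabla F$ vanishes at $x^*=\sum_jc_ju_j$.

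*Choice of the vectors.* Fix an integer $s\ge1$ with $2s<N$, a time $t<s\delta_k$, and an algorithm. Only finitely many activations end by time $t$, and we give each of them two ranks.

- Its *in-rank* is the largest out-rank among the earlier activations of the same node and the activations whose messages it has read. If there are none, it is $1$.
- Its *out-rank* is $j+1$ if its in-rank is $j$ and its node holds link $j$. Otherwise the two ranks are equal.

The ranks depend only on the schedule.

Consider the truncated run in which an activation of in-rank $j$ is answered with all links beyond $j$ deleted. By induction on time, its evaluation point depends only on $u_1,\dots,u_j$. Likewise, the messages and estimate of an activation of out-rank $j$ depend only on $u_1,\dots,u_j$.

In a sufficiently large dimension we can therefore choose the vectors one at a time. We take $u_{j+1}$ orthogonal to $u_1,\dots,u_j$, to all evaluation points of in-rank at most $j$, and to all estimates of out-rank at most $j$. Every deleted link then vanishes to second order at the point concerned. So the truncated run is the true run.

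Let $t_j$ be the earliest end of an activation with out-rank above $j$. That activation has in-rank $j$ and belongs to a holder of link $j$. For $j\ge2$, it is influenced by an activation that raised the rank to $j$ at a holder of link $j-1$. Thus $t_j\ge t_{j-1}$, and $t_j\ge t_{j-1}+\delta_k$ when $j$ is even. It follows that $t_{2s}\ge s\delta_k>t$.

All estimates at time $t$ are therefore orthogonal to $u_j$ for $j>2s$, and

$$\|x_i(t)-x^*\|^2\ge\sum_{j>2s}c_j^2.\tag{16}$$

*Part 2.* Let $s$ be the stated floor, which we may assume positive. Take $N=4s$ and $c_j=c\,(N+1-j)$, with $c$ chosen so that $\|x^*\|=R$. Then $c\ge RN^{-3/2}$, and

$$a_j\le\frac{\mu N^2}{2c}\le\frac{\mu N^{7/2}}{2R}\le a.$$

The right side of (16) equals $R^2(N+2)/(8N+4)>R^2/8>\varepsilon^2$.

*Part 3.* Take $k=1$, $N=2s+1$ and $c_j=(48n\mu/L_2)(96n)^{-2^{j-1}}$. Then $c_{j+1}\le c_j/96$ and $\mu c_{j+1}=ac_j^2/4$, which imply (15). Also $\|x^*\|\le2c_1=\mu/L_2\le R$. By (16), the error is at least $c_{2s+1}>\varepsilon$. ∎

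The hard functions are convex and have Lipschitz gradients. The lower bound thus also holds under the assumptions of [1], provided that the gradient Lipschitz constant is unrestricted.

### B. Comparison with the Upper Bound

The next lemma relates separations to round-trip times. Its proof uses the region-growing argument of [27].

*Lemma 4.2:* Some root $o$ satisfies $\tau_{[m]}\le2(\log_2n+2)\,\delta_{\lceil m/7\rceil}$ for all $m$.

*Proof:* Put $k_0=\max\{1,\lfloor n/4\rfloor\}\ge n/7$, $\delta=\delta_{k_0}$ and $\rho=(\log_2n+1)\delta$. We claim that for some $o$, both the out-ball $\{j:\Delta(o,j)\le\rho\}$ and the in-ball $\{j:\Delta(j,o)\le\rho\}$ contain at least $k_0$ nodes. For $n<4$ this is clear, since $\delta=\delta_1$.

Let $n\ge4$ and suppose that the claim fails. Reversing $\Delta$ if necessary, at least $n/2\ge2k_0$ nodes have an out-ball with fewer than $k_0$ nodes. Call these nodes *small*.

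Start with $U=\mathcal V$ and $A=\emptyset$. While fewer than $2k_0$ nodes have been removed from $U$, pick a small $v\in U$ and put

$$S_l=\{v\}\cup\{j\in U:\Delta(v,j)\le l\delta\}.$$

Some integer $0\le l\le\log_2n$ has $|S_{l+1}|\le2|S_l|$. Add $S_l$ to $A$ and remove $S_{l+1}$ from $U$. Note that $|S_{l+1}|\le k_0$.

At the end, $|A|\ge k_0$ and $|U|>n-3k_0\ge k_0$. By the triangle inequality, $\Delta(i,j)>\delta$ for all $i\in A$ and $j\in U$. This contradicts the definition of $\delta_{k_0}$ and proves the claim.

Now let $k=\lceil m/7\rceil\le k_0$. Fewer than $k$ nodes have $\Delta(o,j)>\rho+\delta_k$, since otherwise the out-ball of $o$ would be separated from them by more than $\delta_k$. The same holds for $\Delta(j,o)$. So at most $2k-2<m$ nodes have $\tau_j>2(\rho+\delta_k)$. Finally, $\delta\le\delta_k$. ∎

*Corollary 4.3:* Use the root of Lemma 4.2 and a shortest-path in-tree. For every $0<\varepsilon\le R/3$, Algorithms 1 and 2 reach accuracy $\varepsilon$ at all nodes within time

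$$2^{O(\sqrt{\log2n})}\,\log_2\log_2(4Q)\cdot T^*(\varepsilon).$$

*Proof:* Write $T^*=T^*(\varepsilon)$. Parts 1 and 2 of Theorem 4.1 give $\delta_k(kQ/n)^{2/7}=O(T^*)$ for all $k$. With (6) and Lemma 4.2, this yields $\overline WQ^{2/7}=O(T^*\log2n)$.

Next, $W_1\le4\delta_1\le4T^*$, and

$$W_1\log_2(2Q)\le W_1\log_2(2n)+O\big(W_1(Q/n)^{2/7}\big)=O(T^*\log2n).$$

Finally, parts 1 and 3 give

$$\delta_1\log_2\log_2\max\{2,\mu/(L_2\varepsilon)\}\le\big(4+\log_2\log_2(96n)\big)T^*.$$

Substituting these bounds into Remark 3.2 proves the result. ∎

The delay bounds are used here only to choose the root and the tree.

### C. Comparison with Synchronous Methods

Take a complete graph with zero link delays. Let one node have $h_i=n^{2/7}$ and all others have $h_i=1$, and let $Q=n$. With a fast root and a star tree, (6) gives $\overline W\le4$ and $W_1\le4n^{2/7}$. Theorem 3.1 then gives accuracy $R/3$ in time $n^{2/7+o(1)}$.

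A synchronous method makes one evaluation per node in each round, and a round can last $n^{2/7}$. Such a method can be run equally fast on the network in which every $h_i$ equals $n^{2/7}$. Theorem 4.1 with $k=n$ shows that, if it is deterministic, it needs time $\Omega(n^{4/7})$ in the worst case. The gap is a factor $n^{2/7-o(1)}$.

When all response times are comparable, $\overline W$ is of the order of $W_1$, and (8) is weaker than (2) by its overhead factor.

## V. CONCLUSIONS

With a root and an in-tree, asynchronous Newton tracking can be made globally convergent and eventually quadratic for strongly convex problems with Lipschitz Hessians. The polynomial part of its running time is governed by the mean (3) of the response times. For a suitable root and tree, this is nearly the best that a deterministic algorithm can do in high dimension.

The constants are large, the gain over (2) is asymptotic, and we report no experiments. It remains open whether the factor $2^{O(\sqrt{\log n})}$ can be reduced to a power of $\log n$, whether the root and tree can be dispensed with, and whether the lower bound extends to randomized algorithms.
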